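# Cluster Structure Is Necessary for Learning under Potts Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove a converse to cluster-based active learning, for labels drawn from a ferromagnetic Potts prior without external field on an arbitrary weighted graph. If any learner reaches expected error $\epsilon$ with $t$ yes/no questions, then one hierarchy, built without labels, has a pruning with $t$ nodes and error $\epsilon$, in expectation and up to factors polylogarithmic in $t/\epsilon$.

## 1. Introduction

A learner that must pay for labels can hope to economize in two ways. It can choose questions that quickly narrow down the plausible labelings. Or it can group the data and let one label speak for a whole group. Dasgupta and Hsu (2008) called these the two faces of active learning, and they put the second on a firm footing. If a hierarchical clustering can be pruned to $m$ nearly pure clusters, their scheme labels the data to any fixed accuracy with about $m$ queries.

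That guarantee is conditional. It does not say how to build the hierarchy. Nor does it say what is lost by relying on one: when no small pruning is pure, perhaps a cleverer learner would have succeeded anyway. For arbitrary priors on the labels the loss can be exponential (Section 2). We show that this cannot happen under the standard probabilistic form of the belief that similar points have similar labels.

**Our model.** The data lie in a weighted similarity graph. The prior probability of a labeling decays exponentially with the weight of the edges it cuts. This is the *Potts prior*, known as the Ising prior when there are two labels. The graph and its positive weights are arbitrary, and there may be latent vertices. The prior has no per-point preference for particular labels (no external field). The competing learner knows the prior, has unlimited computation, and may ask *any* yes/no questions about the labeling.

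**Our result.** We build a hierarchy from the pairwise probabilities that two labels differ. Suppose some competitor reaches expected error $\epsilon$ with $t$ questions. Then, in expectation and up to logarithmic factors in $t/\epsilon$:

- the hierarchy has a pruning with $t$ nodes and error $\epsilon$;
- querying $t/\epsilon$ cluster representatives, and copying their labels, gives error $\epsilon$.

One tree serves all $t$ and $\epsilon$, and no bound depends on the size of the graph. The error loses only a constant factor if the competitor's performance is also attainable with slightly weaker edge weights.

A pruning with $m$ nodes can itself be described by $O(m\log k)$ yes/no answers, where $k$ is the number of labels. So under these priors, pruning size measures the intrinsic difficulty of learning, up to the logarithmic losses above.

For two labels the tree can be built in randomized polynomial time. Bayesian inference itself is believed to be intractable here: observed labels of both kinds act as conflicting external fields, and such fields make approximating the partition function #BIS-hard (Goldberg & Jerrum, 2007).

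**Earlier work.** Hierarchical label querying has been analyzed under smoothness and low-noise conditions (Urner et al., 2013; Kpotufe et al., 2015) and extended to overlapping regions (Dasgupta & Freund, 2023). These papers give conditions under which clustering succeeds. We deduce its success from the success of an arbitrary competitor. Graph-based learners (Blum & Chawla, 2001; Guillory & Bilmes, 2009; Cesa-Bianchi et al., 2010; Dasarathy et al., 2015) are usually analyzed through the size of the true cut, which scattered noise can make far larger than $t$.

Potts priors were used for semi-supervised learning by Getz et al. (2005). The idea of clustering by Potts correlations is due to Blatt et al. (1996), and our theorem gives a guarantee for a version of it. That about $t/\epsilon$ labels suffice for *some* learner is a standard covering argument (Benedek & Itai, 1991). Our contribution is that clusters suffice.

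## 2. Learning Without Clusters

Let the data be $\{0,1\}^r$, with $n=2^r$ points, and let $\sigma_x=(-1)^{a\cdot x}$ for a uniformly random $a$. Then $r$ labels determine all the others.

No hierarchy comes close to this. Fix a tree and list its leaves from left to right. Each node is an interval, hence a disjoint union of at most $2r$ dyadic intervals. Write $S(I)=\sum_{x\in I}\sigma_x$. Since $\mathbb E\,\sigma_x\sigma_y=0$ for $x\ne y$, the sum of $S(I)^2$ over all dyadic intervals has mean $n(r+1)$. Let $P$ be a pruning, which may depend on $\sigma$, and give each of its nodes the majority label. By Cauchy–Schwarz,

$$n\,\bigl(1-2\,\mathbb E\,\mathrm{err}(P)\bigr)=\mathbb E\sum_{v\in P}|S(v)|\le\sqrt{2r\,\mathbb E|P|\cdot n(r+1)}.$$

So expected error $1/4$ requires $\mathbb E|P|\ge n/(8r(r+1))$.

A Potts prior can also make one label a function of several others. A point tied strongly to three hubs takes their majority label, and latent vertices allow more elaborate devices. One might therefore hope to encode many distinct points using a few hubs. But each such device also pulls its hubs toward agreement. The proof below shows that this effect defeats every encoding.

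## 3. A Hierarchy That Competes with Every Learner

### 3.1. Preliminary Definitions

**The prior.** Let $G=(V,E)$ be a finite graph with weights $J_e>0$. The data set is $X\subseteq V$, with $|X|=n$. There are $k\ge2$ labels. For $\beta>0$, the labeling $\sigma\in\{1,\dots,k\}^V$ has distribution

$$\pi_\beta(\sigma)\propto\exp\Big(-\beta\sum_{uv\in E}J_{uv}\mathbf 1(\sigma_u\ne\sigma_v)\Big).$$

The function $D(x,y)=\pi_\beta(\sigma_x\ne\sigma_y)$ is a pseudometric on $X$. A set is *$\eta$-separated* if its points are at pairwise $D$-distance greater than $\eta$.

**Prunings.** A hierarchy is a binary tree with leaf set $X$. A *pruning* is a set of nodes whose subtrees partition $X$. Its *error* is the fraction of $X$ mislabeled when each node receives its majority label.

**The competitor.** A learner adaptively asks yes/no questions about $\sigma$ and outputs a labeling $\hat\sigma$ of $X$. Put $\delta_x=\Pr(\hat\sigma_x\ne\sigma_x)$. We call $\pi_\beta$ *$(t,\epsilon)$-learnable* if some deterministic learner asks at most $t$ questions in expectation and has $\frac1n\sum_x\delta_x\le\epsilon$. Throughout, $t\ge1$.

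This covers ordinary active learning, because a label query costs $\lceil\log_2k\rceil$ questions. The coins of a randomized learner can be fixed at the price of doubling $t$ and $\epsilon$.

For each possible output $s$, let $b(s)$ be the length of the shortest answer sequence producing it. Kraft's inequality gives

$$\sum_s2^{-b(s)}\le1,\qquad \mathbb E\,b(\hat\sigma)\le t. \tag{1}$$

**Random components.** For $\omega\subseteq E$, let $\kappa(\omega)$ count the connected components of $(V,\omega)$. The *random-cluster measure* is

$$\phi_\beta(\omega)\propto k^{\kappa(\omega)}\prod_{e\in\omega}\big(e^{\beta J_e}-1\big).$$

An event is *decreasing* if it is preserved by deleting edges. We use three classical facts; see Grimmett (2006, Chapters 1–3).

- **(F1)** (Edwards & Sokal, 1988.) Draw $\omega\sim\phi_\beta$ and give each component an independent uniform label. The resulting labeling has law $\pi_\beta$. We always couple $\omega$ and $\sigma$ this way.
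- **(F2)** (Fortuin et al., 1971.) Under the random-cluster measure of any finite multigraph, decreasing events $\mathcal D_i$ satisfy $\Pr(\bigcap_i\mathcal D_i)\ge\prod_i\Pr(\mathcal D_i)$.
- **(F3)** (Holley, 1974.) For a strictly positive measure $\mu$, call $\mu(\omega\cup e)/\mu(\omega\setminus e)$ the *odds* of $e$ at $\omega$. Suppose that for every $e$ and all $\xi\subseteq\zeta$, the $\mu_1$-odds at $\xi$ are at most the $\mu_2$-odds at $\zeta$. Then $\mathbb E_{\mu_2}f\le\mathbb E_{\mu_1}f$ for every decreasing function $f$.

The $\phi_\beta$-odds of $e$ are $e^{\beta J_e}-1$ if its endpoints are connected in $\omega\setminus e$, and $(e^{\beta J_e}-1)/k$ otherwise. They are nondecreasing in both $\omega$ and $\beta$.

For $A\subseteq X$, let $K_A(\omega)$ count the components that meet $A$. Adding an edge lowers $K_A$ by zero or one.

*Table 1. Main notation.*

| Symbol | Meaning |
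|---|---|
| $D(x,y)$ | prior probability that $x$ and $y$ have different labels |
| $\delta_x$ | competitor's error probability at $x$ |
| $K_A$ | number of random components meeting $A$ |
| $r_i$ | scale $4^{-i}$ of level $i$ |
| $a_i(x)$ | anchor of $x$ at level $i$ |
| $\nu_i(x)$ | position of that anchor in the level-$i$ list |

### 3.2. The Algorithm

The input is a smallest error of interest $\epsilon_0\in(0,1/2]$, and a pseudometric $\Delta:X\times X\to[0,1]$ with $|\Delta-D|\le\epsilon_0$ everywhere. One may take $\Delta=D$ and $\epsilon_0$ arbitrarily small.

**Algorithm 1** Building the hierarchy

1. Set $I=\lceil\log_4(1/\epsilon_0)\rceil$ and $r_i=4^{-i}$.
2. For each $i=0,\dots,I$, form a list of centers. Start with all points unmarked. While some point is unmarked, append a point $c\in X$ whose closed $\Delta$-ball of radius $r_i$ holds the most unmarked points, and mark all points within $3r_i$ of $c$.
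3. Set $a_{I+1}(x)=x$. For $i=I,\dots,0$, let the *anchor* $a_i(x)$ be the first center in list $i$ within $6r_i$ of $a_{i+1}(x)$. Let $\nu_i(x)$ be its position in the list.
4. Give $x$ a binary address: the codewords of $\nu_1(x),\dots,\nu_I(x)$, followed by a fixed-length identifier of $x$. Use the prefix code of Elias (1975), in which $\nu$ has length $2\lfloor\log_2\nu\rfloor+1$.
5. Output the prefix tree $T$ of the addresses, with single-child nodes contracted.

**Clusters.** A *level-$i$ cluster* is the set of points with a given level-$i$ anchor. These clusters are nested, because $a_i(x)$ determines $a_{i-1}(x)$. Each is a node of $T$, and the unique level-0 cluster is the root. Summing a geometric series gives

$$\Delta(x,a_i(x))\le8r_i. \tag{2}$$

Step 2 is the greedy rule of Charikar et al. (2001) for clustering with outliers. Their guarantee is the following.

- **(F4)** For every $N$, the first $N$ centers of list $i$ mark at least as many points as can be covered by any $N$ balls of $\Delta$-radius $r_i$ centered in $X$.

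**Anchor sampling.** This labeling rule has parameters $M\ge1$ and $\epsilon\in[\epsilon_0,1/2]$. Let $j$ be the largest index with $r_j\ge2\epsilon$. The root is *active*. A cluster at level $1\le i\le j$ is active if its parent cluster is active and its anchor has position at most $2M/r_i$. Query the anchors of all active clusters. Give each point the label of the anchor of its deepest active cluster.

**Running time.** For $k=2$, the prior can be approximately sampled in polynomial time on any graph (Jerrum & Sinclair, 1993; Randall & Wilson, 1999). The disagreement frequencies in $O(\epsilon_0^{-2}\log n)$ samples form a pseudometric, which by Hoeffding's inequality is a valid $\Delta$ with high probability. The rest of the construction takes polynomial time for every $k$.

### 3.3. A Fixed Prior

**Theorem 1** *Fix any $G$, $X$, $k$ and $\beta$ as above, and let $T$ be the output of Algorithm 1. Pick $t\ge1$, $\epsilon\in[\epsilon_0,1/2]$ and $\gamma\in(0,1]$, and set*

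$$\beta'=\frac{\beta}{1+\gamma},\qquad L=1+\ln\frac{t}{\gamma\epsilon},\qquad M=\frac{10^5\,tL}{\gamma}.$$

*(a) Suppose $\pi_\beta$ and $\pi_{\beta'}$ are both $(t,\epsilon)$-learnable, possibly by different learners. Then for $\sigma\sim\pi_\beta$:*

- *$T$ has a pruning $P(\sigma)$ of depth $O(L^2)$, expected size $O(tL^4/\gamma)$ and expected error $O(\epsilon)$;*
- *anchor sampling uses $O(tL/(\gamma\epsilon))$ labels and has expected error $O(\epsilon)$.*

*(b) Suppose only that $\pi_\beta$ is $(t,\epsilon)$-learnable. Then the same conclusions hold with $\gamma=1$ and expected error $O(\epsilon L)$.*

*All implied constants are universal.*

The main step is to show that a large separated set $A$ cannot be predicted well. If it could, then typically few components would meet $A$ (Lemma 1), and it would be exponentially unlikely for many to do so (Lemma 2). But by (F2), it is not too unlikely that one configuration is nearly compatible with several independent predictions at once. Such a configuration must break $A$ into many pieces (Lemma 3).

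**Lemma 1** *Let $v_x=v_x(\omega)\ge0$ be weights on $X$ that total at most 1 in each component of $\omega$. A learner asking at most $t$ questions in expectation satisfies*

$$\mathbb E\sum_xv_x\le4\Big(t+\mathbb E\sum_xv_x\mathbf 1(\hat\sigma_x\ne\sigma_x)\Big).$$

*In particular, $\mathbb E K_A\le4\big(t+\sum_{x\in A}\delta_x\big)$ for every $A\subseteq X$.*

*Proof.* Put $W=\sum_xv_x$ and $c(s)=\sum_xv_x\mathbf 1(s_x=\sigma_x)$. Fix $\omega$ and $s$. By (F1), the components contribute independently to $c(s)$. A component of weight $w$ contributes a value in $[0,1]$ with mean $w/k\le w/2$. Since $2^u\le1+u$ on $[0,1]$,

$$\mathbb E\big[2^{c(s)}\mid\omega\big]\le e^{W/2}\le2^{3W/4}.$$

Multiply by $2^{-b(s)}$ and sum over $s$. By (1), this gives $\mathbb E[2^{c(\hat\sigma)-b(\hat\sigma)}\mid\omega]\le2^{3W/4}$. Jensen's inequality then yields $\mathbb E\,c(\hat\sigma)\le t+\frac34\mathbb EW$, which rearranges to the first claim.

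For the second claim, put weight 1 on one point of $A$ in each component meeting $A$, and weight 0 elsewhere. ∎

A small mean does not by itself give a small tail, because ordered and disordered phases can coexist. There are two remedies, one for each part of the theorem. The first compares with weaker edges. The second passes to the *wired* measure

$$\phi^A(\omega)=\frac{\phi_\beta(\omega)\,k^{-K_A(\omega)}}{\mathbb E_\beta\,k^{-K_A}},$$

where $\mathbb E_\beta$ denotes expectation under $\phi_\beta$. Merging a nonempty $A$ into one vertex leaves $\kappa-K_A+1$ components. So $\phi^A$ is the random-cluster measure of the merged graph, and (F2) applies to it.

**Lemma 2** *For any nonempty $A\subseteq X$ and any $u$, writing $K=K_A$:*

*(a) $\phi_\beta(K\ge u)\le(1+\gamma)^{\mathbb E_{\beta'}K-u}$.*

*(b) $\phi^A(K\ge u)\le k^{\mathbb E_\beta K-u}$.*

*Proof.* (a) Define the probability measure $\mu(\omega)\propto\phi_\beta(\omega)(1+\gamma)^{K(\omega)}$. One edge changes $K$ by at most 1, so the $\mu$-odds of any edge are at least its $\phi_\beta$-odds divided by $1+\gamma$. By convexity,

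$$e^{\beta'J_e}-1\le\frac{e^{\beta J_e}-1}{1+\gamma}.$$

Hence the $\mu$-odds at $\zeta$ are at least the $\phi_{\beta'}$-odds at $\zeta$, and so at least the $\phi_{\beta'}$-odds at any $\xi\subseteq\zeta$. By (F3), $\mathbb E_\mu K\le\mathbb E_{\beta'}K$. Jensen's inequality gives

$$\frac1{\mathbb E_\beta(1+\gamma)^K}=\mathbb E_\mu(1+\gamma)^{-K}\ge(1+\gamma)^{-\mathbb E_{\beta'}K}.$$

Now apply Markov's inequality to $(1+\gamma)^K$.

(b) We have $\phi^A(K\ge u)\le k^{-u}/\mathbb E_\beta k^{-K}$, and $\mathbb E_\beta k^{-K}\ge k^{-\mathbb E_\beta K}$. ∎

Next we bound the same tails from below. Separating a packing by a few random samples is a device from Dudley (1978). Here the samples are the competitor's own predictions.

**Lemma 3** *Consider a learner for $\pi_\beta$ asking at most $t$ questions in expectation. Let $0<\eta\le1$, and let $A$ be an $\eta$-separated set of $N\ge2$ points, each with $\delta_x\le\eta/100$. Put $K=K_A$ and $\Lambda=\ln(2N)/\eta$. Then:*

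*(a) $\phi_\beta(K\ge N/2)\ge\exp(-168\,\Lambda t)$.*

*(b) $\phi^A(K\ge N/2)\ge\exp\big(-168\,\Lambda(t+\mathbb E_\beta K\cdot\ln k)\big)$.*

*Proof.* Let $\psi$ be $\phi_\beta$ in case (a) and $\phi^A$ in case (b). For an output $s$, let $F_s(\omega)$ be the least number of points of $A$ whose labels must be changed so that $s$, restricted to $A$, is constant on each component of $\omega$. Every event $\{F_s\le f\}$ is decreasing. Define

$$p_s(\omega)=\psi\{\omega':F_s(\omega')\le F_s(\omega)\}.$$

For fixed $s$ and any $u>0$, we have $\psi(p_s\le u)\le u$.

*Step 1: compatibility with one prediction is not too unlikely.* Draw $(\omega,\sigma)$ as in (F1), and let $Z=p_{\hat\sigma}(\omega)$. In case (a), a union bound and (1) give

$$\Pr\big(Z\le u2^{-b(\hat\sigma)}\big)\le\sum_su2^{-b(s)}\le u.$$

In case (b) we have $\phi_\beta(\omega)\le k^{K(\omega)}\psi(\omega)$. Splitting also according to the value $m$ of $K$,

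$$\Pr\big(Z\le u2^{-b(\hat\sigma)}(2k)^{-K}\big)\le\sum_s\sum_{m\ge1}k^m\,u2^{-b(s)}(2k)^{-m}\le u.$$

A positive random variable $U$ with $\Pr(U\le u)\le u$ for all $u$ has $\mathbb E\ln(1/U)\le1$. Also $t\ln2+1\le2t$ and $\ln(2k)\le2\ln k$. Therefore $\mathbb E\ln(1/Z)\le C$, where

$$C=2t\ \text{ in case (a)},\qquad C=2t+2\,\mathbb E_\beta K\cdot\ln k\ \text{ in case (b)}.$$

*Step 2: choosing several predictions.* Let $d=\lceil20\Lambda\rceil\le21\Lambda$. Draw $d$ independent copies $(\omega_i,\sigma_i)$, with outputs $s_i$ and values $Z_i$. Put $f_i=F_{s_i}(\omega_i)$. We claim that with positive probability:

1. each pair $x\ne y$ in $A$ has $s_i(x)\ne s_i(y)$ for more than $\eta d/2$ indices $i$;
2. $\sum_if_i\le\eta dN/25$;
3. $\sum_i\ln(1/Z_i)\le4dC$.

For the first property, $\Pr(\hat\sigma_x\ne\hat\sigma_y)\ge D(x,y)-\delta_x-\delta_y\ge0.98\eta$. By a Chernoff bound, a given pair fails with probability at most $e^{-\eta d/10}\le(2N)^{-2}$. So some pair fails with probability at most $1/8$.

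For the second, $\sigma_i$ is constant on the components of $\omega_i$, so $\mathbb Ef_i\le\sum_{x\in A}\delta_x\le\eta N/100$. By Markov's inequality, the second and third properties each fail with probability at most $1/4$. Fix an outcome satisfying all three.

*Step 3: combining them.* Let $\mathcal D=\bigcap_i\{F_{s_i}\le f_i\}$. By (F2) and property 3,

$$\psi(\mathcal D)\ge\prod_iZ_i\ge e^{-84\Lambda C}.$$

It remains to show that $K(\omega)\ge N/2$ for every $\omega\in\mathcal D$. For each $i$, change at most $f_i$ labels of $s_i$ on $A$ to make it constant on the components of $\omega$. By property 2, at most $4N/25$ points are changed for more than $\eta d/4$ indices. If two of the other points shared a component, the $s_i$ could distinguish them for at most $\eta d/2$ indices, contradicting property 1. So at least $21N/25$ points lie in distinct components. ∎

Comparing the two bounds limits the size of a separated set.

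**Lemma 4** *Take the parameters of Theorem 1 and a learner for $\pi_\beta$ asking at most $t$ questions in expectation. Let $\epsilon\le\eta\le1$, and let $A$ be $\eta$-separated. Then $|A|\le M/\eta$ under either of these conditions:*

*(a) $\delta_x\le\eta/100$ on $A$, and $\mathbb E_{\beta'}K_{A'}\le4t/\gamma+|A'|/10$ for all $A'\subseteq A$;*

*(b) $\gamma=1$, and $\delta_x\le\eta/(10^5L)$ on $A$.*

*Proof.* Otherwise, shrink $A$ to size $N=\lceil M/\eta\rceil$. Then

$$\ln(2N)\le\ln(4\cdot10^5)+\ln L+\ln\frac{t}{\gamma\epsilon}\le15L,$$

so $1\le\Lambda\le15L/\eta$.

(a) Combine parts (a) of Lemmas 2 and 3. Since $\ln(1+\gamma)\ge\gamma/2$,

$$\frac N2\le\mathbb E_{\beta'}K+\frac{336\Lambda t}{\gamma}\le\frac N{10}+\frac{340\Lambda t}{\gamma}.$$

Thus $N\le850\Lambda t/\gamma\le12750\,tL/(\gamma\eta)<M/\eta$, a contradiction.

(b) Combine parts (b) of the same lemmas and divide by $\ln k>2/3$. Using Lemma 1,

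$$\frac N2\le252\Lambda\,(t+\mathbb E_\beta K)\le1260\Lambda\Big(t+\sum_{x\in A}\delta_x\Big).$$

Thus $N\le37800\,tL/\eta+0.378N$. This gives $N<61000\,tL/\eta<M/\eta$, again a contradiction. ∎

Given numbers $\rho_x\ge0$, call $X$ *$(M,\epsilon,\rho)$-thin* if, for every $\eta\in[\epsilon,1]$, the set $\{x:\rho_x\le\eta\}$ can be covered by at most $M/\eta$ closed $D$-balls of radius $\eta$ centered in $X$. Informally, the predictable points have the covering numbers of a curve of length $M$, whatever the graph looks like. Algorithm 1 exploits this without knowing $M$ or $\rho$.

**Lemma 5** *Suppose $X$ is $(M,\epsilon,\rho)$-thin, with $M\ge1$ and $\epsilon\in[\epsilon_0,1/2]$. Let $\bar\rho$ be the average of the $\rho_x$, let $j$ be as in anchor sampling, and put $h=j\,(2\log_2(M/\epsilon)+1)$. Then:*

*(a) Anchor sampling uses at most $2M/\epsilon$ labels and has expected error at most $65\epsilon+88\bar\rho$.*

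*(b) $T$ has a pruning $P(\sigma)$ of depth at most $h$ and expected size at most $1+50Mjh$, whose error is at most that of anchor sampling.*

*Proof.* (a) Put $N_i=2M/r_i$. Level $i\ge1$ has at most $N_i$ active clusters. The total is at most $1+\frac43M/\epsilon\le2M/\epsilon$.

Fix $1\le i\le j$ and apply thinness with $\eta=r_i/2$. A $D$-ball of radius $\eta$ lies in a $\Delta$-ball of radius $\eta+\epsilon_0\le r_i$. By (F4), the first $\lfloor N_i\rfloor$ centers leave at most $|\{x:\rho_x>r_i/2\}|$ points unmarked. If one of these centers marks $x$, then by (2) it is within $3r_i+2r_i$ of $a_{i+1}(x)$, and so $\nu_i(x)\le N_i$. Hence

$$|\{x:\nu_i(x)>N_i\}|\le|\{x:\rho_x>r_i/2\}|.$$

Let $\ell(x)$ be the level of the deepest active cluster containing $x$. Either $\ell(x)=j$, or $\nu_i(x)>N_i$ for $i=\ell(x)+1$. Therefore

$$\frac1n\sum_xr_{\ell(x)}\le r_j+\frac1n\sum_x\sum_{i=1}^j4r_i\,\mathbf 1(r_i<2\rho_x)\le8\epsilon+11\bar\rho.$$

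By (2), the point $x$ is mislabeled with probability $D(x,a_{\ell(x)}(x))\le8r_{\ell(x)}+\epsilon$. Averaging over $x$ proves (a).

(b) Call an active cluster at level $i\ge1$ *switched* if its anchor and its parent cluster's anchor have different labels. This has probability at most $6r_{i-1}+\epsilon\le25r_i$. The expected number of switched clusters is thus at most $\sum_{i=1}^j25r_iN_i=50Mj$.

Work in the prefix tree before contraction. Since $N_i\le M/\epsilon$, every active cluster has an address of length at most $h$. Starting from the root, expand exactly the strict ancestors of switched clusters. Each expansion adds at most one node, so the resulting pruning has the stated depth and expected size. Contraction increases neither.

No switched cluster lies strictly below a node $v$ of this pruning. So anchor sampling gives all points of $v$ the same label, namely that of the anchor of the deepest active cluster at or above $v$. The majority label of $v$ does at least as well. ∎

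**Proof of Theorem 1.** For (a), let $\delta_x$ and $\delta'_x$ be the error probabilities of the learners for $\pi_\beta$ and $\pi_{\beta'}$. Set $\rho_x=100(\delta_x+\delta'_x)$, so that $\bar\rho\le200\epsilon$. Let $\eta\in[\epsilon,1]$. For any $A'\subseteq\{x:\rho_x\le\eta\}$, Lemma 1 applied at $\beta'$ gives

$$\mathbb E_{\beta'}K_{A'}\le4t+|A'|/25.$$

By Lemma 4(a), a maximal $\eta$-separated subset of $\{x:\rho_x\le\eta\}$ has at most $M/\eta$ points. By maximality, the balls of radius $\eta$ around them cover that set. So $X$ is $(M,\epsilon,\rho)$-thin.

For (b), set $\rho_x=10^5L\delta_x$, so that $\bar\rho\le10^5L\epsilon$. Thinness follows in the same way from Lemma 4(b).

In both cases, apply Lemma 5, noting that $j=O(L)$ and $h=O(L^2)$. ∎

**Finding the pruning.** Anchor sampling trusts the prior. A more cautious user can pass $T$ to the sampler of Dasgupta and Hsu, whose guarantee holds for arbitrary labels. By their Theorem 1 (with batch size 1), a pruning $Q$ of depth $d$ and error at most $\eta$ yields error $O(\eta)$ with probability $1-\delta$ after

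$$O\Big(\frac{|Q|}{\eta}\log\frac{2^dk|Q|}{\eta\delta}\Big)$$

labels. Our theorem supplies such a pruning, including the bound on its depth. If an adversary alters a fraction $\alpha$ of the labels, the error of the pruning grows by at most $\alpha$.

### 3.4. A Random Coupling Strength

Theorem 1(a) uses $\beta'$ only to exclude an abrupt breakup of components between $\beta$ and $\beta'$. Any one point can undergo such a breakup only once as the edges weaken. So the extra assumption can be dropped when $\beta$ is random.

**Theorem 2** *Fix $G$, $X$, $k$, $t\ge1$, $\epsilon\in[\epsilon_0,1/2]$ and $\beta_0>0$. Let $\ln\beta$ be uniform on $[\ln\beta_0,\,1+\ln\beta_0]$, with $\beta$ known to both the competitor and Algorithm 1. Suppose $\pi_\beta$ is $(t,\epsilon_\beta)$-learnable, where $\mathbb E\,\epsilon_\beta\le\epsilon$. Then the conclusions of Theorem 1(a) hold with $\gamma=\epsilon$, with expectations also taken over $\beta$. In particular, $O(t\epsilon^{-2}\log(t/\epsilon))$ labels give expected error $O(\epsilon)$.*

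*Proof.* Call a component *small* if it has at most $\epsilon n/t$ data points. At most $t/\epsilon$ components are not small. Let $\theta_x(\beta)$ be the $\phi_\beta$-probability that $x$ lies in a small component.

Apply Lemma 1 with weight $t/(\epsilon n)$ on each data point of a small component, and weight 0 elsewhere. This gives

$$\frac1n\sum_x\theta_x(\beta)\le4(\epsilon+\epsilon_\beta).$$

By (F3), $\theta_x$ is nonincreasing in $\beta$. The event $\theta_x(\beta)\le\frac1{10}<\theta_x(\beta')$ therefore confines $\ln\beta$ to an interval of length $\ln(1+\epsilon)\le\epsilon$. Set

$$\rho_x=100\delta_x+2\cdot\mathbf 1\big(\theta_x(\beta')>\tfrac1{10}\big).$$

By Markov's inequality, $\mathbb E\bar\rho\le100\epsilon+2(80\epsilon+\epsilon)=262\epsilon$.

If $\eta\le1$ and $A'\subseteq\{x:\rho_x\le\eta\}$, then $\theta_x(\beta')\le1/10$ on $A'$. Hence $\mathbb E_{\beta'}K_{A'}\le t/\epsilon+|A'|/10$. Lemma 4(a) now shows, as before, that $X$ is $(M,\epsilon,\rho)$-thin for every $\beta$. Apply Lemma 5 and average over $\beta$. ∎

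## 4. Limits

**The size of the pruning.** A labeled pruning with $m$ nodes is specified by $2m-1$ bits for its shape and $m\lceil\log_2k\rceil$ bits for its labels. So if any hierarchy has prunings of expected size $m$ and expected error $\epsilon$, the prior is $(O(m\log k),\epsilon)$-learnable. The near-linear dependence on $t$ is therefore best possible. By Theorem 1(b), it also follows that $T$ competes with every other hierarchy, up to logarithmic factors in size and error.

**The number of labels.** Let $k=2$, and join a latent hub to $n$ data points. Choose equal weights so that each point disagrees with the hub independently with probability $p\le1/4$, and take $n\ge1/p$. A Huffman code recovers all the labels with $t=O(np\log(1/p))$ questions in expectation. A learner restricted to label queries errs on each unqueried point with probability at least $p$, even if it is told the hub's label. Error below $p/2$ thus requires $n/2=\Omega(t/(p\log(1/p)))$ labels in expectation. Against arbitrary questions, the factor $1/\epsilon$ in Theorem 1 is needed, up to logarithms.

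**What is not proved.** We do not know whether that factor can be removed by adaptive sampling from $T$ when the competitor is also restricted to label queries. We also do not know whether the factor $L$ in the error of Theorem 1(b) is necessary, or whether the results extend to priors with arbitrary external fields. Our constants are large and have not been optimized.

## References

Benedek, G., & Itai, A. (1991). Learnability with respect to fixed distributions. *Theoretical Computer Science*, *86*.

Blatt, M., Wiseman, S., & Domany, E. (1996). Superparamagnetic clustering of data. *Physical Review Letters*, *76*.

Blum, A., & Chawla, S. (2001). Learning from labeled and unlabeled data using graph mincuts. *ICML*.

Cesa-Bianchi, N., Gentile, C., Vitale, F., & Zappella, G. (2010). Active learning on trees and graphs. *COLT*.

Charikar, M., Khuller, S., Mount, D., & Narasimhan, G. (2001). Algorithms for facility location problems with outliers. *SODA*.

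Dasarathy, G., Nowak, R., & Zhu, X. (2015). S2: An efficient graph based active learning algorithm with application to nonparametric classification. *COLT*.

Dasgupta, S., & Freund, Y. (2023). Active learning using region-based sampling. arXiv:2303.02721.

Dasgupta, S., & Hsu, D. (2008). Hierarchical sampling for active learning. *ICML*.

Dudley, R. (1978). Central limit theorems for empirical measures. *Annals of Probability*, *6*.

Edwards, R., & Sokal, A. (1988). Generalization of the Fortuin–Kasteleyn–Swendsen–Wang representation and Monte Carlo algorithm. *Physical Review D*, *38*.

Elias, P. (1975). Universal codeword sets and representations of the integers. *IEEE Transactions on Information Theory*, *21*.

Fortuin, C., Kasteleyn, P., & Ginibre, J. (1971). Correlation inequalities on some partially ordered sets. *Communications in Mathematical Physics*, *22*.

Getz, G., Shental, N., & Domany, E. (2005). Semi-supervised learning: a statistical physics approach. *ICML Workshop on Learning with Partially Classified Training Data*.

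Goldberg, L., & Jerrum, M. (2007). The complexity of ferromagnetic Ising with local fields. *Combinatorics, Probability and Computing*, *16*.

Grimmett, G. (2006). *The random-cluster model*. Springer.

Guillory, A., & Bilmes, J. (2009). Label selection on graphs. *NIPS*.

Holley, R. (1974). Remarks on the FKG inequalities. *Communications in Mathematical Physics*, *36*.

Jerrum, M., & Sinclair, A. (1993). Polynomial-time approximation algorithms for the Ising model. *SIAM Journal on Computing*, *22*.

Kpotufe, S., Urner, R., & Ben-David, S. (2015). Hierarchical label queries with data-dependent partitions. *COLT*.

Randall, D., & Wilson, D. (1999). Sampling spin configurations of an Ising system. *SODA*.

Urner, R., Wulff, S., & Ben-David, S. (2013). PLAL: Cluster-based active learning. *COLT*.
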